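# On the noise floor of Sobolev kernel regression with summary statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LESS algorithm of Qin and Guo learns from $N$ label-weighted averages of empirical features over $m$ labeled points. Its rate is minimax optimal for noisy labels, but the order of its error bound does not improve when the noise is removed. We show that this loss lies in the summary statistic itself. Consider a periodic Sobolev kernel of order $\alpha>D/2+2$ in dimension $D$, uniform inputs, a source exponent $1/2\le r\le1$, and at least $m$ independent unlabeled points. Put $s=D/(2\alpha)$. The minimax squared error from the statistic is of order $m^{-2r/(2r+s)}+N^{-2r/s}$ for all $N\le cm/\log^2m$, even with exact labels and a known input distribution. This range is sharp up to the logarithmic factor. For $N\ge Cm$ and positive labels, in the limit of many unlabeled points, the statistic determines the whole sample, and the error with exact labels falls to $O((\log m/m)^{2r/s})$. The main tool is an inequality for arbitrary smooth features, which turns the hiding of single records into the indistinguishability of regression functions.

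**Keywords:** summary statistics, empirical features, minimax lower bounds, noiseless regression, membership privacy

**Mathematics Subject Classification:** 68T05, 68Q32, 62C20

## 1 Introduction

A data holder who releases summary statistics in place of individual records would like to know how much accuracy is given up. For kernel regression, Qin and Guo [11] showed that the rate need not suffer. Their algorithm LESS attains the squared error $m^{-2r/(2r+s)}$, which is optimal for raw noisy data [4]. They proposed the length $N$ of the summary as a way to balance privacy against precision.

The lower bound of [4] comes from the noise in the labels. With exact labels, raw data give the much smaller squared error $m^{-2r/s}$, up to logarithms [7, 10]. The bound in [11, Theorem 2.1], however, has a term proportional to the norm of the regression function, which remains at zero noise. We ask whether a better estimator, more unlabeled data, or more features can remove it. Our answers are as follows.

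- For smooth enough periodic Sobolev kernels and uniform inputs, no estimator based on the LESS statistic beats the noisy rate while $N\le cm/\log^2m$, even with exact labels. We find the minimax rate throughout this range.
- In the same setting, the floor disappears when $N\ge Cm$, the labels are positive, and the number of unlabeled points tends to infinity. The entire labeled sample can then be reconstructed.
- For arbitrary $C^1$ features on the torus, a summary that hides each record in a sample of size about $m/\log m$ cannot separate positive regression functions at relative distance much below $m^{-1/2}$. This holds up to an unknown overall scale and a polynomially small perturbation of the summary.

We recall the setting of [11]. Let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ be an independent sample from a distribution $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\mathbf x=\{x_j\}_{j=1}^m$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and put $K_x=K(x,\cdot)$. An unlabeled sample $\mathbf u=\{u_i\}_{i=1}^n$ from $\rho_X$ gives an empirical version of the integral operator:
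$$
L_Kf=\int_X f(x)K_x\,d\rho_X(x),\qquad L_K^{\mathbf u}f=\frac1n\sum_{i=1}^nf(u_i)K_{u_i}.
$$

**The LESS statistic.** Let $\phi_1^{\mathbf u},\phi_2^{\mathbf u},\ldots$ be eigenfunctions of $L_K^{\mathbf u}$, orthonormal in $\mathcal H_K$, with eigenvalues $\lambda_1^{\mathbf u}\ge\lambda_2^{\mathbf u}\ge\cdots$. The data holder releases $\mathbf d=(d_1,\ldots,d_N)$, where
$$
d_i=\frac1m\sum_{j=1}^my_j\phi_i^{\mathbf u}(x_j).\tag{1}
$$
LESS outputs $\sum_{i\le N}d_i\phi_i^{\mathbf u}/(\lambda_i^{\mathbf u}+\lambda)$ for a parameter $\lambda>0$. We allow every measurable function of $(\mathbf u,\mathbf d)$.

Section 2 states the results, Section 3 interprets them and compares them with earlier work, and Section 4 contains the proofs.

## 2 Main Results

Let $X=\mathbb R^D/\mathbb Z^D$, let $\rho_X$ be the uniform distribution $dx$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. Let $e_1=1,e_2,\ldots$ be the real orthonormal Fourier basis, ordered by the length of the frequency $\kappa_i\in\mathbb Z^D$. Our first assumption fixes the kernel.

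**(B1)** *For some $\alpha>D/2+2$, one has $K(x,x')=\sum_i\lambda_ie_i(x)e_i(x')$ with $\lambda_i=(1+4\pi^2|\kappa_i|^2)^{-\alpha}$.*

Put $s=D/(2\alpha)$. Then $\lambda_i\asymp i^{-1/s}$ and $\mathcal N(\lambda):=\sum_i\lambda_i/(\lambda_i+\lambda)\le C\lambda^{-s}$. We use the Sobolev norms $\|g\|_{H^t}^2=\sum_i\lambda_i^{-t/\alpha}\langle g,e_i\rangle_\rho^2$, so that $\mathcal H_K=H^\alpha$.

Fix $1/2\le r\le1$ and put $\beta=2r\alpha$. Fix also $R\ge R_0$, where $R_0=R_0(D,\alpha,r)$ is a sufficiently large constant.

**(B2)** *The function $f_\rho$ lies in $\mathcal F=\{f:\|f\|_{H^\beta}\le R,\ f\ge1\}$, and $|y-f_\rho(x)|\le\sigma$ almost surely.*

**(B3)** *The points of $\mathbf u$ are independent, uniform, and independent of $\mathbf z$.*

For $0\le\sigma\le1/2$, let $\mathcal P_\sigma$ be the set of distributions with uniform marginal that satisfy (B2). They satisfy Assumptions (A1)–(A3) of [11] with the same $r$ and $s$. The class $\mathcal P_0$ has exact labels. Define
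$$
\mathcal R_\sigma(m,n,N)=\inf_{\hat f}\sup_{\rho\in\mathcal P_\sigma}\mathbb E\|\hat f(\mathbf u,\mathbf d)-f_\rho\|_\rho^2 .
$$
The estimator may use $m$, $\sigma$ and $\rho_X$, and it sees $\mathbf d$ with infinite precision.

**Theorem 2.1.** *Assume (B1) and (B3). There are positive constants $c_0,c,C,m_0$, depending only on $D,\alpha,r,R$, with the following property. If $n\ge m\ge m_0$, $0\le\sigma\le1/2$, and $1\le N\le c_0m/\log^2m$, then*
$$
c\left(m^{-\frac{2r}{2r+s}}+N^{-\frac{2r}s}\right)\le\mathcal R_\sigma(m,n,N)\le C\left(m^{-\frac{2r}{2r+s}}+N^{-\frac{2r}s}\right).
$$

The range of $N$ cannot be enlarged by more than a factor of order $\log^2m$.

**Theorem 2.2.** *Assume (B1) and (B3). There is a constant $C_D$, depending only on $D$, such that the following holds for fixed $m\ge m_0$ and $N\ge C_Dm$. From $(\mathbf u,\mathbf d)$ one can construct samples that, for every $\rho\in\mathcal P_{1/2}$, converge almost surely to $\mathbf z$, up to ordering, as $n\to\infty$. Moreover,*
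$$
\limsup_{n\to\infty}\mathcal R_0(m,n,N)\le C\left(\frac{\log m}m\right)^{2r/s}.
$$

The lower bound rests on a result that involves no kernel. For $\Phi:X\to\mathbb R^N$ and independent uniform points $x_j$, define
$$
\pi_k(\Phi)=\sup_{x\in X}d_{\rm TV}\Big(\Phi(x)+\sum_{j=2}^k\Phi(x_j),\ \sum_{j=1}^k\Phi(x_j)\Big),
$$
where $d_{\rm TV}$ is the total variation distance between the laws. This is the largest advantage in testing whether a specified record entered a sum of $k$ records.

Let $Z$ be standard Gaussian in $\mathbb R^N$, and let $\zeta$ have density $2\sin^2(\pi\zeta)$ on $[0,1]$. They are independent of each other and of the samples.

**Theorem 2.3.** *Let $\varphi\in C^1(X,\mathbb R^N)$, and let $f_t(x)>0$ be $C^1$ in $(t,x)\in[0,1]\times X$. Suppose that for every $t$ the map $f_t\varphi$ is $\Lambda$-Lipschitz and $\pi_k(f_t\varphi)\le1/100$. Let $\eta>0$, and suppose an integer $L$ satisfies*
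$$
16^L\ge m\big(2+3\sqrt D\Lambda/\eta\big),\qquad 4Lk\le m.\tag{2}
$$
*Then the statistics $T_t=e^\zeta\sum_{j=1}^mf_t(x_j)\varphi(x_j)+\eta Z$ satisfy*
$$
d_{\rm TV}(T_0,T_1)\le4\sqrt m\,\sup_t\|\partial_t\log f_t\|_\rho .
$$

**Remark 2.4.** *The last bound does not depend on $N$, and $\eta$ enters only through $\log(1/\eta)$ in (2). In the proof of Theorem 2.1 we take $\eta$ polynomially small and then remove it altogether.*

**Remark 2.5.** *Exact labels can be rescaled, so the lower bound of Theorem 2.1 holds over every ball $\{\|f\|_{H^\beta}\le R'\}$, with a constant depending on $R'>0$. The condition $f\ge1$ serves Theorem 2.2, since a record with label zero leaves no trace in (1).*

## 3 Discussions and Comparisons

### 3.1 Privacy against precision

For exact labels and $n\ge m$, the theorems give three regimes.

| Number of features | Minimax squared error |
|---|---|
| $N\le m^{s/(2r+s)}$ | $\asymp N^{-2r/s}$ |
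| $m^{s/(2r+s)}\le N\le c_0m/\log^2m$ | $\asymp m^{-2r/(2r+s)}$ |
| $N\ge C_Dm$ and $n\to\infty$ | $\lesssim(\log m/m)^{2r/s}$ |

Take $D=1$, $\alpha=3$ and $r=1/2$. The error stays at order $m^{-6/7}$ while $N$ grows from $m^{1/7}$ to $c_0m/\log^2m$. At $N=C_Dm$ its limit is $O((\log m/m)^6)$, and every record is exposed. So once $N$ reaches the size required in [11], the rate cannot improve until the summary is almost as long as the data. By [11, Corollary 2.3], LESS attains this plateau when $n\ge\max\{m,m^{2/(2r+s)}\}$ and $N\ge Cm^{s/(2r+s)}$.

We describe the idea of Theorem 2.3 informally. Hiding a record means that the law of the sum barely changes when a whole record is inserted. Changing a label slightly inserts a *fraction* of a record. In general the first does not control the second, as an integer-valued count shows.

We connect the two through the Gregory–Newton formula $\partial=\log(1+\Delta)$, which expresses a derivative through finite differences. On a connected input space, the ambiguity of this logarithm is the same for all records. Only one count can therefore survive, namely the total $\sum_jy_j/f_\rho(x_j)=m$, and the unknown scale $e^\zeta$ absorbs it.

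We leave open the range between $c_0m/\log^2m$ and $C_Dm$, the size of $n$ needed in Theorem 2.2, and the case where $\mathbf u$ contains part of $\mathbf x$. We verify that $\pi_k$ is small only for the functions used in the lower bound, so we claim no general privacy guarantee for LESS.

### 3.2 Related work

The closest result known to us is that of Li, Cai and Li [9, Theorem 2.2]. For sparse linear regression from marginal statistics, they prove a minimax lower bound in which the signal strength is added to the noise variance, however large the reference sample is. Thus they already show that the signal acts as noise in a summary statistic. Their covariates are nondegenerate Gaussian vectors. Here the $N$ features are functions of a $D$-dimensional input, and a sample with exact labels has only $Dm$ random coordinates. The floor can therefore disappear, and our results locate this change up to a factor of order $\log^2m$.

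Rates for raw noiseless data are given in [7, 10]. That sampling randomness can hide a record is the idea of noiseless privacy [2], and the limits of membership tests against released means are studied in [5, 14]. Lower bounds under differential privacy, such as those in [3], constrain the effect of arbitrary changes to a record, including its label. The quantity $\pi_k$ compares only records on the graph of one regression function.

The proof of Lemma 4.4 uses integration by parts with a cutoff, a standard device of Malliavin calculus; see [1]. The operator comparison in Lemma 4.5 is standard [12], and (11) is a version of [11, Lemma 4.3]. Theorem 2.2 is an application of Prony's method [8], included to show sharpness. The new results are Theorems 2.1 and 2.3.

## 4 Proof of the Main Theorems

We use the following inequalities from [15, Theorems 5.1.1 and 7.7.1].

**Lemma 4.1.** *Let $G$ be a finite sum of independent symmetric random matrices, each of norm at most $\ell$.*

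1. *If they are positive semi-definite of size $N$, then $\mathbb E\|G\|\le2\|\mathbb EG\|+\ell\log N$. If also $\mathbb EG=kI$, then $\mathbb P(\lambda_{\min}(G)\le k/2)\le Ne^{-k/(8\ell)}$.*
2. *If they are centered and $\mathbb EG^2\preceq V$, then for $t\ge\|V\|^{1/2}+\ell/3$,*
$$
\mathbb P(\|G\|>t)\le\frac{8\,\mathsf{Trace}(V)}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+\ell t/3}\Big).
$$

For the next two lemmas, fix $\Phi\in C^1(X,\mathbb R^N)$ with $\pi_k(\Phi)\le1/100$. Products of finite signed measures on $\mathbb R^N$ denote convolutions. We write $\xi(F)=\int F\,d\xi$ and $\|\xi\|=\sup_{|F|\le1}|\xi(F)|$.

Let $\tau_x$ be the unit mass at $\Phi(x)$, and let $\mu=\int\tau_x\,dx$. Then $\mu^j$ is the law of $S_j=\sum_{i\le j}\Phi(x_i)$. We use the symbol $a_x=\tau_x/\mu-1$ only when it is multiplied by enough powers of $\mu$, with the meaning
$$
a_x^l\mu^j=(\tau_x-\mu)^l\mu^{j-l},\qquad j\ge l.
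$$
The assumption on $\pi_k$ says that $\|a_x\mu^k\|\le1/50$. Hence
$$
\|a_x^l\mu^j\|\le50^{-l}\qquad\text{for }j\ge lk.\tag{3}
$$

For $\xi\ll\mu^j$, put $[\xi]_j=\|d\xi/d\mu^j\|_{L^2(\mu^j)}$. The density of a convolution is a conditional expectation of the product of the two densities, so $[\xi\xi']_{j+j'}\le[\xi]_j[\xi']_{j'}$. Also, $[\xi]_j^2\le\|\xi\|$ if $|\xi|\le\mu^j$. The next lemma upgrades (3) to this stronger norm, up to an exponentially small remainder.

**Lemma 4.2.** *Let $\Theta$ be a polynomial of degree at most $L$ with coefficients in $[-1,1]$, and let $j\ge2Lk$. Then $\Theta(a_x)\mu^j=\xi_x+\xi_x'$, measurably in $x$, with $[\xi_x]_j\le4/3$ and $\|\xi_x'\|\le16^{-L}$.*

*Proof.* Put $\nu=\mu^k$, and let $Q$ be the minimum of the measures $\nu$ and $\tau_x\mu^{k-1}$. It has mass at least $99/100$. Thus $\tau_x\mu^{k-1}=Q+\tau_xE$, where $0\le E\le\mu^{k-1}$ and $\|E\|\le1/100$.

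Set $U=E\mu$ and $W=U-(\nu-Q)$. Then $0\le U\le\nu$ and $|W|\le\nu$, and
$$
\|U\|\le\tfrac1{100},\quad\|W\|\le\tfrac2{100},\quad[U]_k\le\tfrac1{10},\quad[W]_k\le\tfrac17 .
$$
From $\tau_x\nu=Q\mu+\tau_xU$ we get $(\tau_x-\mu)\nu=W\mu+U(\tau_x-\mu)$. Therefore, for $1\le l\le L$ and $i\ge1$,
$$
a_x^l\nu^{L+i}=W\,a_x^{l-1}\nu^{L+i-1}+U\,a_x^l\nu^{L+i-1}.\tag{4}
$$

We claim that for $0\le l\le L$ and $i\ge0$,
$$
a_x^l\nu^{L+i}=\xi+\xi',\qquad[\xi]_{k(L+i)}\le4^{-l},\quad\|\xi'\|\le(3/100)^i.
$$
For $l=0$ take $\xi'=0$. For $i=0$ and $l\ge1$ take $\xi=0$ and use (3). The other cases follow from (4) by induction on $i$, since $\frac174^{-(l-1)}+\frac1{10}4^{-l}\le4^{-l}$.

Now take $i=L$, multiply by $\mu^{j-2Lk}$, and sum over $l$ with the coefficients of $\Theta$. The bounds follow from $\sum_l4^{-l}\le4/3$ and $(L+1)(3/100)^L\le16^{-L}$. The construction is measurable because Radon–Nikodym derivatives of kernels have jointly measurable versions. □

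**Lemma 4.3.** *Let $\Phi$ be $\Lambda$-Lipschitz, $L\ge1$ and $m\ge4Lk$. Let $h:X\to\mathbb R$ be bounded and measurable, and put $\bar h=\frac1m\sum_jh(x_j)$. If $F\in C^1(\mathbb R^N)$ has a bounded gradient and $|F|\le1$, then*
$$
\Big|\mathbb E\sum_{j=1}^m(h(x_j)-\bar h)\,\Phi(x_j)\cdot\nabla F(S_m)\Big|\le\Big(2\sqrt m+\frac m{16^L}\big(2+\sqrt D\Lambda\|\nabla F\|_\infty\big)\Big)\|h\|_\rho .
$$

*Proof.* We may assume $\int h\,dx=0$. By symmetrization, the expectation equals
$$
\frac{m-1}2\iint(h(x)-h(x'))\,\big(\tau_x\tau_{x'}\mu^{m-2}\big)\big((\Phi(x)-\Phi(x'))\cdot\nabla F\big)\,dx\,dx'.\tag{5}
$$

*Step 1: replacing the derivative by differences.* Let $\ell(a)=\sum_{l=1}^L(-1)^{l-1}a^l/l$, so that $(1+a)\ell'(a)=1-(-a)^L$. Join $x'$ to $x$ by a segment $\gamma:[0,1]\to X$ of length at most $\sqrt D$, and put $v(t)=\frac d{dt}\Phi(\gamma(t))$. For $l\le m-2$,
$$
\frac d{dt}\big(\tau_{\gamma(t)}^l\mu^{m-2-l}\big)(F)=l\,\big(\tau_{\gamma(t)}^l\mu^{m-2-l}\big)(v(t)\cdot\nabla F).
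$$
Expanding $\ell$ in powers of $1+a$ gives
$$
\frac d{dt}\big(\ell(a_{\gamma(t)})\mu^{m-2}\big)(F)=\big((1-(-a_{\gamma(t)})^L)\mu^{m-2}\big)(v(t)\cdot\nabla F).
$$
We integrate in $t$ and use (3) to obtain
$$
\Big|\mu^{m-2}\big((\Phi(x)-\Phi(x'))\cdot\nabla F\big)-\big((\ell(a_x)-\ell(a_{x'}))\mu^{m-2}\big)(F)\Big|\le\frac{\sqrt D\Lambda\|\nabla F\|_\infty}{50^L}.
$$
Apply this to $F(\cdot+\Phi(x)+\Phi(x'))$, and use the antisymmetry of $h(x)-h(x')$. Up to an error of at most $m50^{-L}\sqrt D\Lambda\|\nabla F\|_\infty\|h\|_\rho$, the quantity (5) equals $(m-1)\Xi(F)$, where
$$
\Xi=\iint(h(x)-h(x'))\,\ell(a_x)(1+a_x)(1+a_{x'})\,\mu^m\,dx\,dx'.
$$

Write $(1+a)\ell(a)=a\Theta(a)$. The polynomial $\Theta$ has degree $L$ and coefficients in $[-1,1]$. Put $i=\lceil m/2\rceil$ and $j=\lfloor m/2\rfloor\ge2Lk$. Since $\int(\tau_{x'}-\mu)\,dx'=0$ and $\int h\,dx=0$,
$$
\Xi=\int h(x)\,(a_x\mu^i)\,(\Theta(a_x)\mu^j)\,dx-\Big(\int h(x)\,a_x\mu^i\,dx\Big)\Big(\int a_x\Theta(a_x)\mu^j\,dx\Big).\tag{6}
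$$

*Step 2: cancellation in the integral over $x$.* Let $\xi_x$ have density $\vartheta_x$ with respect to $\mu^j$, and let $S'\sim\mu^j$ be independent of $x_1,\ldots,x_i$. The measure $\int h(x)(a_x\mu^i)\xi_x\,dx$ integrates $F$ to
$$
\mathbb E\Big[F(S_i+S')\cdot\frac1i\sum_{l=1}^i\Big(h(x_l)\vartheta_{x_l}(S')-\int h(x)\vartheta_x(S')\,dx\Big)\Big].
$$
Given $S'$, the summands are independent and centered. The Cauchy–Schwarz inequality yields
$$
\Big\|\int h(x)(a_x\mu^i)\xi_x\,dx\Big\|\le\frac{\|h\|_\rho}{\sqrt i}\sup_x[\xi_x]_j .
$$
The same argument without $S'$ gives $\|\int h(x)a_x\mu^i\,dx\|\le\|h\|_\rho/\sqrt i$.

By Lemma 4.2, the first term of (6) has norm at most $(\frac4{3\sqrt i}+2\cdot16^{-L})\|h\|_\rho$. By (3), $\|a_x\Theta(a_x)\mu^j\|\le1/49$, so the second has norm at most $\|h\|_\rho/(49\sqrt i)$. Since $\sqrt2(\frac43+\frac1{49})<2$, the lemma follows. □

We next give a sufficient condition for hiding records. In Lemmas 4.4–4.6, constants depend only on $D,\alpha,r$, and Hessians are measured in the Frobenius norm.

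**Lemma 4.4.** *Let $\Phi\in C^2(X,\mathbb R^N)$ and $b\ge1$. Suppose every $q=\theta\cdot\Phi$ with $\theta\ne0$ is nonconstant and satisfies*
$$
\|\nabla q\|_\infty^2\le b^D\|\nabla q\|_\rho^2,\quad\|\nabla^2q\|_\infty^2\le b^{D+2}\|\nabla q\|_\rho^2,\quad\|\nabla^2q\|_\rho^2\le b^2\|\nabla q\|_\rho^2.\tag{7}
$$
*Put $|v|_*=\sup\{\theta\cdot v:\|\nabla(\theta\cdot\Phi)\|_\rho\le1\}$ and $S_k=\sum_{j\le k}\Phi(x_j)$. For $k\ge b^D\log(3N)$ and $v\in\mathbb R^N$,*
$$
d_{\rm TV}(S_k+v,S_k)\le\frac{Cb|v|_*}{\sqrt k}+Ne^{-k/(8b^D)},\qquad
\pi_{k+1}(\Phi)\le C\sqrt{\frac{b^D}k}+Ne^{-k/(8b^D)}.\tag{8}
$$

*Proof.* After a linear change of coordinates in $\mathbb R^N$, we have $\|\nabla(\theta\cdot\Phi)\|_\rho=|\theta|$ and $|v|_*=|v|$. Let $\Gamma_j$ be the $N\times D$ Jacobian of $\Phi$ at $x_j$. Put
$$
G=\sum_j\Gamma_j\Gamma_j^T,\qquad H_j=\sum_{a=1}^D(\partial_a\Gamma_j)(\partial_a\Gamma_j)^T,\qquad H=\sum_jH_j .
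$$
Then $\mathbb EG=kI$. By (7), $\|\Gamma_j\|^2\le b^D$, $\|H_j\|\le b^{D+2}$ and $\mathbb EH_j\preceq b^2I$. Lemma 4.1 gives
$$
\mathbb P(\lambda_{\min}(G)\le k/2)\le Ne^{-k/(8b^D)},\qquad\mathbb E\|H\|\le3kb^2 .
$$

We produce the shift $v$ by moving the sample points. Where $\lambda_{\min}(G)\ge k/4$, put $\theta=G^{-1}v$ and define a vector field $Y$ on $X^k$ by $Y_j=\Gamma_j^T\theta$. Then
$$
\sum_j\Gamma_jY_j=v,\qquad|Y|^2\le4|v|^2/k,\qquad|\theta|\le4|v|/k.
$$
Let $\partial$ denote differentiation in the $a$-th coordinate of $x_i$. We have
$$
\partial Y_j=\mathbf 1_{i=j}(\partial_a\Gamma_i)^T\theta+\Gamma_j^T\partial\theta,\qquad
\partial\theta=-G^{-1}\big((\partial_a\Gamma_i)Y_i+\Gamma_i(\partial_a\Gamma_i)^T\theta\big).
$$
Consequently,
$$
\sum_j|\Gamma_j^T\partial\theta|^2=(\partial\theta)^TG\,\partial\theta\le\frac8k\big(b^{D+2}|Y_i|^2+b^D|(\partial_a\Gamma_i)^T\theta|^2\big).
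$$
Sum over $i,a$ and use $b^D\le k$. The Jacobian of $Y$ satisfies $|\nabla Y|^2\le C(b^2|Y|^2+\|H\||\theta|^2)$ in the Frobenius norm.

Let $\chi$ be the function of $\lambda_{\min}(G)$ that equals $0$ below $k/4$, equals $1$ above $k/2$, and is linear in between. Where $\lambda_{\min}(G)$ is differentiable, its gradient is that of $w^TGw$ for a fixed unit minimizing eigenvector $w$. Hence
$$
|\nabla\lambda_{\min}(G)|^2\le4\sum_i|\Gamma_i^Tw|^2\,w^TH_iw\le4b^{D+2}\lambda_{\min}(G),
$$
and $|\nabla\chi|^2\le32b^2$ almost everywhere. The field $\chi Y$, extended by zero, is Lipschitz on the torus $X^k$. Parseval's identity bounds its divergence by its Jacobian:
$$
\mathbb E(\operatorname{div}(\chi Y))^2\le\mathbb E|\nabla(\chi Y)|^2\le Cb^2|v|^2/k .
$$
For smooth $F$ with $|F|\le1$, integration by parts gives
$$
\frac d{dt}\mathbb E[\chi F(S_k+tv)]=-\mathbb E[F(S_k+tv)\operatorname{div}(\chi Y)].
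$$
Integrating over $0\le t\le1$ and removing $\chi$ proves the first bound in (8).

For the second, let $x'$ be uniform on the cube $Q$ of side $1/b$ centered at $x$. By (7), $|\Phi(x)-\Phi(x')|_*\le\sqrt D\,b^{D/2-1}$. By the first bound, replacing $\Phi(x)+S_k$ by $\Phi(x')+S_k$ costs at most $C\sqrt{b^D/k}+Ne^{-k/(8b^D)}$. The latter variable has the law of $S_{k+1}$ when $(x_1,\ldots,x_{k+1})$ has density $\frac{b^D}{k+1}\sum_j\mathbf 1_Q(x_j)$. Under the uniform law this density has mean one and variance at most $b^D/(k+1)$, which proves the claim. □

Let $V_N=\operatorname{span}\{\phi_1^{\mathbf u},\ldots,\phi_N^{\mathbf u}\}$, and let $P_N$ be the orthogonal projection of $\mathcal H_K$ onto $V_N$.

**Lemma 4.5.** *Let $n\ge m\ge m_0$ and $\lambda_*=(C\log m/m)^{1/s}$, with $C$ large enough. With probability at least $1-m^{-2r/s}$,*
$$
\tfrac12(L_K+\lambda_*I)\preceq L_K^{\mathbf u}+\lambda_*I\preceq2(L_K+\lambda_*I).\tag{9}
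$$
*There is $C_1\ge1$ such that on this event, for $1\le N\le m/\log^2m$ and $B=N^{1/D}$,*
$$
\|p\|_K\le C_1B^{\alpha-1}\|p\|_{H^1}\qquad(p\in V_N),\tag{10}
$$
$$
\|(I-P_N)g\|_{H^t}\le C_1B^{t-\beta}\|g\|_{H^\beta}\qquad(g\in H^\beta,\ 0\le t\le\alpha).\tag{11}
$$

*Proof.* Write $\mathcal N=\mathcal N(\lambda_*)$. The vectors $w_i=(L_K+\lambda_*I)^{-1/2}K_{u_i}$ satisfy $\|w_i\|_K^2\le2\mathcal N$. Apply Lemma 4.1(2) to $\sum_i(w_i\otimes w_i-\mathbb E[w_i\otimes w_i])$ with
$$
\ell=2\mathcal N,\qquad V=2n\mathcal N L_K(L_K+\lambda_*I)^{-1},\qquad t=n/2,
$$
first compressing to finitely many Fourier modes and then passing to the limit. It shows that (9) fails with probability at most $16\mathcal Ne^{-n/(20\mathcal N)}\le m^{-2r/s}$.

Put $T=L_K^{\mathbf u}+\lambda_*I$. In the stated range of $N$, the ratio $\lambda_*/\lambda_N$ tends to zero uniformly as $m\to\infty$. By (9) and the min-max principle, $T\succeq\frac12\lambda_NI$ on $V_N$, and $T\preceq4\lambda_NI$ on $V_N^\perp$. Powers in $[0,1]$ are operator monotone (the Löwner–Heinz theorem [6]), so $T^\theta$ and $(L_K+\lambda_*I)^\theta$ are within a factor $2$ of each other for $|\theta|\le1$. Note also that $\|g\|_{H^t}^2=\langle g,L_K^{1-t/\alpha}g\rangle_K$.

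For $\theta=1-1/\alpha$ and $p\in V_N$,
$$
(\lambda_N/2)^\theta\|p\|_K^2\le\langle p,T^\theta p\rangle_K\le2\|p\|_{H^1}^2+2\lambda_*^\theta\|p\|_K^2 .
$$
Absorbing the last term and using $\lambda_N\asymp B^{-2\alpha}$ gives (10).

For (11), put $w=(I-P_N)g$, $\theta=1-t/\alpha$ and $\theta'=2r-1$. Then
$$
\|w\|_{H^t}^2\le2\langle w,T^\theta w\rangle_K\le2(4\lambda_N)^{\theta+\theta'}\langle g,T^{-\theta'}g\rangle_K\le4(4\lambda_N)^{(\beta-t)/\alpha}\|g\|_{H^\beta}^2 .\qquad\square
$$

We now construct the regression functions for the lower bound. Let $N=\lfloor c_0m/\log^2m\rfloor$, where $c_0\le1$ will be chosen at the end. Only $m_0$ will depend on $c_0$. Put
$$
B=N^{1/D},\qquad J=\lfloor m^{s/(2r+s)}\rfloor,\qquad\delta=\frac1{64\sqrt m}.
$$
For $\omega\in[-1,1]^J$, let $g_\omega^0=1+\delta\sum_{i=1}^J\omega_ie_{i+1}$. Since $J^{1+2\beta/D}\le m$, we have $\|g_\omega^0\|_{H^\beta}\le C_2$. Fix $A\ge1$ so large that
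$$
C_1\big(C_1C_2/A+A^{1-\alpha}\big)\le1/4.\tag{12}
$$
Let $\psi$ be the positive multiple of $\cos(2\pi\lceil AB\rceil x^{(1)})$ with $\|\psi\|_K=1$, where $x^{(1)}$ is the first coordinate. Define
$$
\epsilon=AB^{\alpha-\beta},\qquad g_\omega=g_\omega^0+\epsilon\psi,\qquad f_\omega=2/g_\omega .
$$
These functions do not depend on $\mathbf u$. The term $\epsilon\psi$ keeps $1/f_\omega$ away from $V_N$.

We have $\|g_\omega\|_{H^\beta}\le C$ and $\|g_\omega-1\|_\infty\le\sqrt2\delta J+CB^{-\beta}\to0$. So for large $m$, $1/2\le g_\omega\le3/2$, and $\psi$ is orthogonal to $e_1,\ldots,e_{J+1}$.

We use two standard facts for $t>D/2$ [13, Chapters 4 and 5]. The space $H^t$ is an algebra, and $g\mapsto1/g$ is bounded on bounded subsets of $H^t$ on which $g\ge1/2$. Thus $e^\zeta f_\omega\in\mathcal F$ for all $\zeta\in[0,1]$, once $R_0\ge3$ is large enough. Multiplication by $g_\omega$ and by $1/g_\omega$ is uniformly bounded on $H^\alpha$. It is also uniformly bounded on $H^1$, because $H^\alpha\subset C^2$.

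**Lemma 4.6.** *Let $\varphi=(\phi_1^{\mathbf u},\ldots,\phi_N^{\mathbf u})$. On the event (9), for $m\ge m_0$ and all $\omega\in[-1,1]^J$, the map $\Phi=f_\omega\varphi$ satisfies the hypotheses of Lemma 4.4 with $b=CB$. It is $C$-Lipschitz, and $|v|_*\le CB^{\beta-1}|v|$.*

*Proof.* We drop the index $\omega$. We first show that for $p\in V_N$, $a\in\mathbb R$ and $w=p-ag$,
$$
\|w\|_K+\epsilon|a|\le CB^{\alpha-1}\|w\|_{H^1}.\tag{13}
$$
Write $w=\tilde p-ag^\perp-a\epsilon\psi$, where $\tilde p=p-aP_Ng^0\in V_N$ and $g^\perp=(I-P_N)g^0$. By (11),
$$
\|g^\perp\|_{H^t}\le(C_1C_2/A)\,\epsilon B^{t-\alpha}\qquad(t=1,\alpha).
$$
Also $\|\psi\|_{H^1}\le(AB)^{1-\alpha}$. Hence (10) and (12) give
$$
\|\tilde p\|_K\le C_1B^{\alpha-1}\|w\|_{H^1}+\epsilon|a|/4 .
$$
Since $\psi$ is a single Fourier mode, $|\langle w,\psi\rangle_K|\le CB^{\alpha-1}\|w\|_{H^1}$. Taking the inner product of the decomposition of $w$ with $\psi$, we obtain
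$$
\epsilon|a|\le|\langle w,\psi\rangle_K|+\|\tilde p\|_K+\epsilon|a|/4\le CB^{\alpha-1}\|w\|_{H^1}+\epsilon|a|/2 .
$$
This bounds $\epsilon|a|$. Now (13) follows from $\|w\|_K\le\|\tilde p\|_K+2\epsilon|a|$.

Let $q=\theta\cdot\Phi=p/g$, where $p=2\theta\cdot\varphi$ and $\|p\|_K=2|\theta|$. Take $a=\int q\,dx$, so that $q_0:=q-a=w/g$. By (13), the multiplication bounds and Poincaré's inequality,
$$
\|q_0\|_K\le CB^{\alpha-1}\|\nabla q\|_\rho,\qquad2|\theta|\le\|w\|_K+C|a|\le CB^{\beta-1}\|\nabla q\|_\rho .\tag{14}
$$
The second inequality shows that $q$ is nonconstant for $\theta\ne0$, and gives the bound on $|v|_*$.

Split the Fourier series of $q_0$ at frequency $B$. For $j=1,2$, the Cauchy–Schwarz inequality and $\alpha>D/2+2$ give
$$
\|\nabla^jq\|_\infty\le C\big(B^{j-1+D/2}\|q_0\|_{H^1}+B^{j-\alpha+D/2}\|q_0\|_K\big).
$$
The same splitting gives $\|\nabla^2q\|_\rho\le C(B\|q_0\|_{H^1}+B^{2-\alpha}\|q_0\|_K)$. With (14), these prove (7). Finally, $\|\nabla q\|_\infty\le C\|q\|_K\le C|\theta|$, which is the Lipschitz bound. □

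*Proof of Theorem 2.3.* For measurable $F_0$ with $|F_0|\le1$, put $F(v)=\mathbb EF_0(v+\eta Z)$. Then $|F|\le1$ and $\|\nabla F\|_\infty\le1/\eta$. Write $h=\partial_t\log f_t$, $\Phi=e^\zeta f_t\varphi$ and $S=\sum_j\Phi(x_j)$. Since $\partial_\zeta S=S$,
$$
\frac d{dt}\mathbb EF_0(T_t)=\mathbb E\sum_j(h(x_j)-\bar h)\Phi(x_j)\cdot\nabla F(S)+\mathbb E\big[\bar h\,\partial_\zeta F(S)\big].
$$
Given $\zeta$, the map $\Phi$ is $3\Lambda$-Lipschitz and $\pi_k(\Phi)=\pi_k(f_t\varphi)$. By Lemma 4.3 and (2), the first term is at most $(2\sqrt m+1)\|h\|_\rho$ in absolute value.

The density of $\zeta$ vanishes at both endpoints and has total variation $4$. Integration by parts in $\zeta$ therefore bounds the second term by $4\mathbb E|\bar h|\le4\|h\|_\rho$. Integrating in $t$ and taking the supremum over $F_0$ gives $2d_{\rm TV}(T_0,T_1)\le7\sqrt m\sup_t\|h\|_\rho$. □

*Proof of Theorem 2.1.* Since $\mathcal P_0\subset\mathcal P_\sigma$, it suffices to prove the two lower bounds for exact labels.

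*The term $m^{-2r/(2r+s)}$.* A shorter statistic is a function of a longer one, so we may take $N=\lfloor c_0m/\log^2m\rfloor$. Let $f_\rho=e^\zeta f_\omega$, with $\omega$ uniform on $\{-1,1\}^J$ and independent of $\zeta$. Condition on a sample $\mathbf u$ satisfying (9). By (B3), this does not change the law of $(\omega,\zeta,\mathbf x)$.

By Lemmas 4.4 and 4.6, there is $k\le CN\log m$ such that $\pi_k(f_\omega\varphi)\le1/100$ for all $\omega\in[-1,1]^J$. Take $\eta=m^{-1}B^{-\beta}$. The first condition in (2) holds for some $L\le C\log m$. Then $4Lk\le Cc_0m$, so the second holds once $c_0$ is small enough.

Join two adjacent vertices of $\{-1,1\}^J$ by their edge, parametrized linearly by $[0,1]$. Along it, $\|\partial_t\log f_\omega\|_\rho\le4\delta$. By Theorem 2.3, the laws of $m\mathbf d+\eta Z$ at the two vertices, averaged over $\zeta$, are at distance at most $16\sqrt m\,\delta=1/4$.

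To remove the added noise, apply the first bound of (8) with $m$ points, conditionally on $\zeta$ and $Z$. With Lemma 4.6, it gives
$$
d_{\rm TV}(m\mathbf d+\eta Z,m\mathbf d)\le CB^\beta\eta\sqrt{N/m}+Ne^{-m/(CN)}\longrightarrow0 .
$$
For large $m$, the laws of $\mathbf d$ at adjacent vertices are thus at distance at most $1/2$. Every guess of a coordinate $\omega_i$ is then wrong with probability at least $1/4$.

We conclude by Assouad's argument [16]. Replacing $\hat f$ by $\max\{\hat f,1\}$ does not increase its error. The function $\hat g=2/\hat f$ then satisfies $|\hat g-e^{-\zeta}g_\omega|\le2|\hat f-f_\rho|$. Guess $\omega_i$ by the sign of $\langle\hat g,e_{i+1}\rangle_\rho$. Since $\langle e^{-\zeta}g_\omega,e_{i+1}\rangle_\rho=e^{-\zeta}\delta\omega_i$, Bessel's inequality gives
$$
4\,\mathbb E\big[\|\hat f-f_\rho\|_\rho^2\mid\mathbf u\big]\ge e^{-2}\delta^2J/4\ge cm^{-2r/(2r+s)} .
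$$
The event (9) has probability at least $1/2$, so the bound follows.

*The term $N^{-2r/s}$.* Now let $N$ be arbitrary. Take $f_\rho=2+w$, with $w$ uniform on the $L^2$ sphere of radius $\varrho=cN^{-r/s}$ in $\operatorname{span}\{e_1,\ldots,e_{2N}\}$. For small $c$, all these functions lie in $\mathcal F$.

Given $(\mathbf x,\mathbf u)$, the statistic is an affine function of $w$ whose linear part has a kernel of dimension at least $N$. Changing the sign of the component of $w$ in this kernel preserves both the prior and $\mathbf d$. That component therefore has conditional mean zero given $(\mathbf x,\mathbf u,\mathbf d)$. The Bayes risk is at least its expected squared norm, which is at least $\varrho^2/2$.

*The upper bound.* Put $N'=\min\{N,J\}$, and let $p_1,\ldots,p_{N'}$ be an $L^2_{\rho_X}$-orthonormal basis of $V_{N'}$. The estimator
$$
\hat f=\sum_{i\le N'}\Big(\frac1m\sum_jy_jp_i(x_j)\Big)p_i
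$$
is a function of $(\mathbf u,\mathbf d)$. Given $\mathbf u$, its mean is the $L^2$ projection of $f_\rho$ onto $V_{N'}$. Its variance is at most $CN'/m$, since the labels are bounded. By (11) with $t=0$, its squared bias is at most $C(N')^{-2r/s}$ on the event (9), and it is at most $R^2$ otherwise. The risk is thus at most $C(J/m+(N')^{-2r/s}+m^{-2r/s})$, as required. □

*Proof of Theorem 2.2.* The degree of a trigonometric polynomial will mean its largest degree in one coordinate. Put $\ell=\lceil m^{1/D}\rceil$ and $\nu_{\mathbf z}=\sum_jy_j\delta_{x_j}$, where $\delta_x$ is the unit mass at $x$. All labels lie in a fixed interval $[1/2,C]$.

We first show that, almost surely, $\nu_{\mathbf z}$ is the only positive atomic measure with its Fourier coefficients up to degree $2\ell+2$. A nonzero trigonometric polynomial vanishes only on a null set. Adding one point at a time, we see that the evaluations at $x_1,\ldots,x_m$ are almost surely linearly independent on polynomials of degree at most $\ell$. Choose such polynomials $p_j$ with $p_j(x_i)=\mathbf 1_{i=j}$.

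For $x'\notin\mathbf x$, one of the polynomials
$$
1-\sum_jp_j(x),\qquad p_j(x)\sum_{a=1}^D\big(1-\cos2\pi(x^{(a)}-x_j^{(a)})\big)\quad(1\le j\le m)
$$
is nonzero at $x'$, and all of them vanish on $\mathbf x$. Integrating its square shows that a competing measure has no atom at $x'$. Integrating the $p_j$ then identifies the weights.

Choose $N_1\le C_Dm$ such that $\lambda_{N_1}>\lambda_{N_1+1}$ and $\operatorname{span}\{e_1,\ldots,e_{N_1}\}$ contains all polynomials of degree at most $2\ell+2$. As $n\to\infty$, the strong law gives $L_K^{\mathbf u}\to L_K$ in operator norm. Hence $P_{N_1}$ converges in norm to the projection onto this span.

Select measurably any $\hat{\mathbf z}_n\in(X\times[1/2,C])^m$ that has the observed statistic. Then $P_{N_1}\int K_x\,d(\nu_{\hat{\mathbf z}_n}-\nu_{\mathbf z})=0$. Every limit point $\hat{\mathbf z}$ thus has the same Fourier coefficients as $\mathbf z$ up to degree $2\ell+2$, so $\nu_{\hat{\mathbf z}}=\nu_{\mathbf z}$. The $m$ inputs are distinct and the weights are positive, so $\hat{\mathbf z}$ is a reordering of $\mathbf z$. Compactness gives the first assertion.

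For exact labels, select $(\hat f,\hat{\mathbf x})\in\mathcal F\times X^m$ so that the sample $\{(\hat x_j,\hat f(\hat x_j))\}$ has the observed statistic. The set $\mathcal F$ is compact in $C(X)$. The preceding argument therefore also applies when $f_\rho$ varies with $n$, and any pair of limit functions agrees on $\mathbf x$. Almost surely,
$$
\limsup_{n\to\infty}\sup_{f_\rho\in\mathcal F}\|\hat f-f_\rho\|_\rho^2\le\sup\{\|w\|_\rho^2:\|w\|_{H^\beta}\le2R,\ w|_{\mathbf x}=0\}.
$$
Apply the proof of (9) to the kernel of order $\beta$ and the sample $\mathbf x$. With probability at least $1-m^{-2r/s}$, every $w\in H^\beta$ vanishing on $\mathbf x$ satisfies $\|w\|_\rho^2\le(C\log m/m)^{2\beta/D}\|w\|_{H^\beta}^2$. Since $2\beta/D=2r/s$ and the loss is at most $4R^2$, the reverse Fatou lemma completes the proof. □

## References

[1] V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22(4):2442–2485, 2016.

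[2] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

[3] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. *Ann. Statist.*, 49(5):2825–2850, 2021.

[4] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7(3):331–368, 2007.

[5] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

[6] E. Heinz. Beiträge zur Störungstheorie der Spektralzerlegung. *Math. Ann.*, 123:415–438, 1951.

[7] D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055, 2021.

[8] S. Kunis, T. Peter, T. Römer, and U. von der Ohe. A multivariate generalization of Prony's method. *Linear Algebra Appl.*, 490:31–47, 2016.

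[9] S. Li, T. T. Cai, and H. Li. Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727, 2022.

[10] J. Long, X. Peng, and L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718, 2024.

[11] H. Qin and X. Guo. Semi-supervised learning with summary statistics. *Anal. Appl.*, 17(5):837–851, 2019.

[12] A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems 28*, 2015.

[13] T. Runst and W. Sickel. *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter, 1996.

[14] S. Sankararaman, G. Obozinski, M. I. Jordan, and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 41:965–967, 2009.

[15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8(1–2):1–230, 2015.

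[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
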